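\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tf}{t_{\mathrm f}}
\newcommand{\ri}{\rho_{\mathrm i}}
\newcommand{\rf}{\rho_{\mathrm f}}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\C}{\mathcal C}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{What are the minimum time and work of a speed-limited transition?\\[4pt]
\large Sharp asymptotics for diffusions on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a diffusion on the $d$-dimensional torus, controlled by a potential of arbitrary shape whose time derivative has spatial oscillation at most $V$. For overdamped dynamics and any two smooth positive end densities, we solve the minimum time and minimum work problems to leading order as $V\to\infty$, with exact arrival at the target. The minimum time is $W_\infty/\sqrt V$, where $W_\infty$ is the $\infty$-Wasserstein distance between the densities. For horizons $\tf$ asymptotically above this threshold, the minimum dissipated work is $1/\tf$ times the least quadratic cost of a transport plan with no displacement longer than $\sqrt V\,\tf$. This can strictly exceed the Schr\"odinger bridge value, which is recovered when $\sqrt V\,\tf\to\infty$. The lower bounds rest on a light cone estimate that holds at every $V$ and has an optimal exponent. For underdamped dynamics, with the position distribution required to reach the target only as a weak limit, we find the sharp reachability thresholds under strong driving. They differ according to whether or not the particle must arrive at rest.
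\end{abstract}

\section{Introduction}

Machines at the micro and nano scale operate in finite time and under thermal noise. Two questions are basic to their design: how quickly a prescribed change of state can be made, and how much work it takes.

For overdamped dynamics and an unconstrained potential, both answers are known. Swift engineered equilibration connects two equilibria in an arbitrarily short time \cite{Martinez,Review,Frim,Plata}. The least dissipated work in a horizon $\tf$ is $W_2^2/\tf$, where $W_2$ is the quadratic Wasserstein distance between the end states \cite{AMM11,AGMMM}. This is the value of a generalised Schr\"odinger bridge. The corresponding protocols jump at both ends of the horizon, as Schmiedl and Seifert first found in Gaussian models \cite{ScSe}.

Muratore-Ginanneschi and Sanders \cite{MGS} argue that a minimum work problem must include a \emph{speed limit}, that is, a bound on how fast the actuator changes the potential. For a moving harmonic trap they construct the optimal protocols by joining a ``turnpike'' to two short ``push'' regions. When the speed limit is removed at fixed horizon, minimum work transitions and optimal swift equilibration both reduce to the bridge. They point out that their computation relies on a linear drift.

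What, then, replaces the bridge when the end states are arbitrary, and the transition is so fast that the speed limit matters throughout?

We answer this question for a particle on a torus, when the control is the whole potential and the speed limit $V$ bounds the rate of change of its values. Such a limit puts no bound on the force. Nevertheless, it confines the particle to a cone of speed $\sqrt V$, up to diffusive fluctuations (Theorem~\ref{th:cone}). Our main result (Theorem~\ref{th:main}) says that, for smooth positive end states and to leading order as $V\to\infty$, this cone is the \emph{only} effect of the speed limit on the minimum time and work. The minimum time is set by the distance $W_\infty$. Above that threshold, the minimum work is set by quadratic optimal transport with a cap on the displacement. We also show that on horizons of order $V^{-1/2}$ no fixed finite set of potential shapes attains this work (Proposition~\ref{pr:resolution}). Finally, we treat reachability for underdamped dynamics, with a weaker notion of arrival (Theorem~\ref{th:under}).

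The closest earlier work, besides \cite{MGS}, is the following. Boundary layers were obtained in \cite{AMM12} by penalising the current acceleration. Speed limits for Gaussian underdamped dynamics are analysed in \cite{SMG}, and for quantum transport in a harmonic trap in \cite{StLi}. The thermodynamic speed limits of \cite{AGMMM,VuSaito,Sabbagh} bound the duration in terms of the mean dissipation. In our overdamped setting they give $\tf\ge W_2/\sqrt V$. This misses the true threshold by the factor $W_\infty/W_2$, which can be arbitrarily large when a small fraction of the mass has to cross a nearly empty region. The distance $W_\infty$ and the capped quadratic cost have been studied as static transport problems \cite{CDJ,JiSa}. We are not aware of an earlier derivation of either from a limit on the speed of the potential.

\section{The work functional}

We consider a particle on $\T=\R^d/\mathbb Z^d$, $d\ge1$, obeying
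\begin{equation}\label{sde}
\dd q_t=-\nabla U_t(q_t)\,\dd t+\sqrt2\,\dd w_t ,
\end{equation}
where $w_t$ is a Wiener process. Friction and temperature are set to one. Differences such as $q_t-q_0$ refer to the path lifted to $\R^d$, and $\dist$ is the distance on $\T$.

A \emph{protocol} is a smooth function $U$ on $[0,\tf]\times\T$. A \emph{state} is a smooth, strictly positive probability density on $\T$. The instantaneous free energy and equilibrium state are
\[
F_t=-\log\int_\T e^{-U_t},\qquad \pi_t=e^{F_t-U_t}.
\]
We write $\rho_t$ for the density of $q_t$, and always start from equilibrium: $\rho_0=\pi_0$.

The dissipated work along a trajectory is
\begin{equation}\label{omega}
\omega=\int_0^{\tf}\dd t\,\partial_tU_t(q_t)-(F_{\tf}-F_0).
\end{equation}
It does not change if we add a function of time to $U$. For a rigidly moving trap it coincides with the work. Differentiating $\int\rho_t\log(\rho_t/\pi_t)$ along the Fokker--Planck equation gives the standard identity
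\begin{equation}\label{work}
\D(U):=\E\omega=\int_0^{\tf}\dd t\int_\T\rho_t\,|\nabla(U_t+\log\rho_t)|^2+\int_\T\rho_{\tf}\log\frac{\rho_{\tf}}{\pi_{\tf}} .
\end{equation}

\section{The optimal control problem with speed limits}

As in \cite{MGS}, the control is the time derivative of the potential. With $\osc f=\max_\T f-\min_\T f$, the speed limit is
\begin{equation}\label{limit}
\osc\,\partial_tU_t\le V\qquad\text{for all }t\in[0,\tf].
\end{equation}
Up to an irrelevant function of time, this says $|\partial_tU_t(x)|\le V/2$. It models an array of electrodes or light pixels, each with a finite slew rate. A trap $u(x-\lambda_t)$ on $\T$ satisfies \eqref{limit} whenever $2|\dot\lambda_t|\max|\nabla u|\le V$. Since $\dot F_t=\int\pi_t\,\partial_tU_t$, the speed limit implies
\begin{equation}\label{bounded}
|\omega|\le V\tf\qquad\text{on every trajectory.}
\end{equation}

\subsection{Two kinds of transition}

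Fix states $\ri\neq\rf$. Following \cite{MGS}, we distinguish two sets of boundary conditions.
\begin{enumerate}[label={\bfseries B-\roman*},leftmargin=*]
\item\label{mw} \emph{Transition to a target state:} $\pi_0=\ri$ and $\rho_{\tf}=\rf$, with $U_{\tf}$ free.
\item\label{see} \emph{Swift engineered equilibration:} in addition, $\pi_{\tf}=\rf$.
\end{enumerate}
In either case, let $\D_\star(\tf,V)$ be the infimum of $\D$ over protocols that satisfy \eqref{limit} and the boundary conditions. Let $t_\star(V)$ be the infimum of the horizons for which such a protocol exists.

\subsection{The Schr\"odinger bridge with a cap on displacements}

For $R\in[0,\infty]$, define
\begin{equation}\label{capped}
\C(R)=\min\Big\{\int\dist(x,y)^2\,\dd\Pi\ :\ \Pi\text{ couples }\ri\text{ and }\rf,\ \ \dist(x,y)\le R\ \ \Pi\text{-a.s.}\Big\}.
\end{equation}
The smallest $R$ for which such a coupling exists is $W_\infty=W_\infty(\ri,\rf)$. These minima are attained, by weak compactness. The function $\C$ is non-increasing, and $\C(\infty)=W_2^2$. By \eqref{work} and the Benamou--Brenier formula \cite{BB}, every transition from $\ri$ to $\rf$ satisfies the bridge bound \cite{AGMMM}
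\begin{equation}\label{bridge}
\D(U)\ge W_2^2/\tf .
\end{equation}

\subsection{Minimum time and minimum work}

\begin{theorem}\label{th:main}
Let $\ri\ne\rf$ be smooth positive probability densities on $\T$. For the dynamics \eqref{sde} with speed limit \eqref{limit}, the following hold for both \ref{mw} and \ref{see}.
\begin{enumerate}[label={\upshape(\alph*)}]
\item $\displaystyle\lim_{V\to\infty}\sqrt V\,t_\star(V)=W_\infty$.
\item If $V\to\infty$ and $\tf=\tf(V)$ satisfies $\sqrt V\,\tf\to\theta\in(W_\infty,\infty]$, then
\[
\tf\,\D_\star(\tf,V)\longrightarrow\C(\theta).
\]
\end{enumerate}
\end{theorem}

With a friction coefficient $\gamma$ restored, $V$ is a power and $c=\sqrt{V/\gamma}$ is a velocity. The theorem then reads $t_\star\sim W_\infty/c$ and $\D_\star\sim\gamma\,\C(c\,\tf)/\tf$. The temperature does not appear.

Let $R_{\mathrm b}$ be the least $R$ with $\C(R)=W_2^2$. There are three regimes.
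\begin{enumerate}[label={\bfseries R-\roman*},leftmargin=*]
\item If $\theta<W_\infty$, the target cannot be reached at any cost.
\item\label{middle} If $W_\infty<\theta<R_{\mathrm b}$, the target can be reached, but the mass must be rerouted and the work exceeds the bridge value at leading order.
\item If $\theta>R_{\mathrm b}$, the bridge value holds. The case of fixed $\tf$ is the non-linear counterpart of the limit found in \cite{MGS}.
\end{enumerate}

Regime \ref{middle} occurs in every dimension. On one coordinate circle, take the measures $\frac12(\delta_{-5/16}+\delta_0)$ and $\frac12(\delta_0+\delta_{5/16})$. Every coupling is a mixture of two plans. The first moves both atoms by $5/16$ and costs $25/256$. The second moves one atom by $6/16$ and costs $18/256$. Now smooth both measures with the same narrow heat kernel. Then $W_\infty\le5/16$ and $W_2^2\le18/256$. For $5/16<\theta<6/16$, weak compactness shows that $\C(\theta)$ tends to $25/256$ as the kernel narrows.

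We prove the lower bounds of Theorem~\ref{th:main} in Section~\ref{sec:cone} and the upper bounds in Section~\ref{sec:synthesis}.

\section{Lower bounds: a light cone for the particle}\label{sec:cone}

Translating a profile of slope $-v$ at velocity $v$ raises the potential at rate $v^2$. This suggests that \eqref{limit} allows velocities up to $\sqrt V$. The next result shows that no other use of the potential does better, however large the forces.

\begin{theorem}\label{th:cone}
Let $U$ satisfy \eqref{limit}, and let \eqref{sde} start from equilibrium. For every unit vector $e$ and every $\ell>\sqrt V\,\tf$,
\begin{equation}\label{cone}
\mathrm P\big(e\cdot(q_{\tf}-q_0)\ge\ell\big)\le\exp\Big[-\frac1{4\tf}\Big(\ell-\frac{V\tf^2}{\ell}\Big)^2\Big].
\end{equation}
The exponent is optimal. Fix $U_0$, $e$ and $0<\theta<\ell$, and put $V=\theta^2/\tf^2$. As $\tf\to0$, the supremum of the left side over protocols is $\exp[-((\ell-\theta^2/\ell)^2+o(1))/(4\tf)]$.
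\end{theorem}

Time-dependent reversible dynamics is known to allow ballistic motion \cite{HuKu}, and off-diagonal bounds for non-autonomous evolutions are given in \cite{DHZ,LSZ}. The bound \eqref{cone} depends on the protocol only through $V$.

The proof combines the forward--backward martingale decomposition of Lyons and Zheng \cite{LyZh} with the Crooks relation \cite{Crooks,ChGa}, which we use in the following form. Let $\hat q$ solve \eqref{sde} with the reversed protocol $U_{\tf-t}$, starting from $\pi_{\tf}$. Let $\hat{\mathrm P}$ be the law of $(\hat q_{\tf-t})_t$, and $\mathrm P$ the law of $(q_t)_t$. Then
\begin{equation}\label{crooks}
\dd\hat{\mathrm P}=e^{-\omega}\,\dd\mathrm P .
\end{equation}
For $0\le t_1<\tf$, put $\tau=\tf-t_1$ and define the path functionals
\[
M=q_{\tf}-q_{t_1}+\int_{t_1}^{\tf}\dd t\,\nabla U_t(q_t),\qquad
\hat M=q_{t_1}-q_{\tf}+\int_{t_1}^{\tf}\dd t\,\nabla U_t(q_t).
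\]
By \eqref{sde}, $M$ under $\mathrm P$ and $\hat M$ under $\hat{\mathrm P}$ are centred Gaussian vectors with covariance $2\tau I$. The force cancels in their difference:
\begin{equation}\label{LZ}
q_{\tf}-q_{t_1}=\tfrac12(M-\hat M).
\end{equation}

\begin{proof}[Proof of \eqref{cone}]
Take $t_1=0$, $k>0$ and $0<a<1$. By \eqref{bounded} and \eqref{crooks}, $\mathrm P\le e^{V\tf}\hat{\mathrm P}$. H\"older's inequality gives
\begin{align*}
\E\exp\big[k\,e\cdot(q_{\tf}-q_0)\big]
&\le\Big(\E\exp\frac{k\,e\cdot M}{2(1-a)}\Big)^{1-a}\Big(e^{V\tf}\,\hat{\mathrm E}\exp\frac{-k\,e\cdot\hat M}{2a}\Big)^{a}\\
&=\exp\Big[\frac{k^2\tf}{4a(1-a)}+aV\tf\Big].
\end{align*}
Markov's inequality with $k=2a(1-a)\ell/\tf$ bounds the probability by $\exp[aV\tf-a(1-a)\ell^2/\tf]$. The choice $a=\frac12(1-V\tf^2/\ell^2)$ gives \eqref{cone}.
\end{proof}

Optimality of the exponent is proved in Appendix~\ref{app:exponent}.

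The same decomposition controls the work. For $0<\eps<1$, \eqref{crooks} and a Gaussian integral give
\[
\E\exp\Big[(1-\eps)\frac{|\hat M|^2}{4\tau}-\omega\Big]=\eps^{-d/2}.
\]
Jensen's inequality and \eqref{LZ} then yield
\begin{equation}\label{L2}
\|q_{\tf}-q_{t_1}\|_{L^2(\mathrm P)}\le\sqrt{\frac{d\,\tau}2}+\sqrt{\frac{\tau}{1-\eps}\Big(\D(U)+\frac d2\log\frac1\eps\Big)} .
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:main}]
Consider protocols satisfying \eqref{limit} and \ref{mw}, with $V\to\infty$ and $\sqrt V\tf\to\theta<\infty$. Then $\tf\to0$. Applying \eqref{cone} to a fine finite net of directions shows that $\mathrm P(|q_{\tf}-q_0|>\ell)\to0$ for every $\ell>\theta$. Hence every weak limit of the laws of $(q_0,q_{\tf})$ is a coupling of $\ri$ and $\rf$ concentrated on $\{\dist\le\theta\}$. Consequently
\begin{equation}\label{liminf}
\theta\ge W_\infty,\qquad\liminf\E|q_{\tf}-q_0|^2\ge\C(\theta).
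\end{equation}
The first inequality is the lower bound in (a). The second, with \eqref{L2} at $t_1=0$ and then $\eps\to0$, gives $\liminf\tf\D\ge\C(\theta)$. For $\theta=\infty$ we use \eqref{bridge}.
\end{proof}

\section{Synthesis}\label{sec:synthesis}

We now glue nearly optimal protocols from three pieces. The first gathers the probability into many small packets. The second carries each packet along a straight line. The third spreads the packets into exactly the target state. The main difficulty is to make the first and third pieces exact in negligible time, while respecting the speed limit.

\subsection{Removing the noise}

A \emph{steering} of duration $S$ from a state $\mu$ to a state $\nu$ is a smooth function $\varphi$ on $[0,S]\times\T$, vanishing for $s$ near $0$ and near $S$, such that $\osc\partial_s\varphi_s\le1$ and the solution of
\begin{equation}\label{continuity}
\partial_s\mu_s+\dv(\mu_s\nabla\varphi_s)=0,\qquad\mu_0=\mu,
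\end{equation}
has $\mu_S=\nu$. Every $\mu_s$ is a state. The \emph{action} of the steering is $A=\int_0^S\dd s\int\mu_s|\nabla\varphi_s|^2$.

A steering yields a protocol by the usual inverse engineering formula \cite{Review}:
\begin{equation}\label{protocol}
U_t=-\log\mu_s-\frac S{\tf}\,\varphi_s,\qquad s=\frac{S\,t}{\tf}.
\end{equation}
Indeed, $\rho_t=\mu_s$ solves the Fokker--Planck equation $\partial_t\rho_t=\dv(\rho_t\nabla(U_t+\log\rho_t))$, and $\pi_0=\mu$, $\pi_{\tf}=\nu$. By \eqref{work},
\begin{equation}\label{transfer}
\D(U)=\frac{SA}{\tf},\qquad\osc\partial_tU_t\le\frac{S^2}{\tf^2}+\frac{K_\varphi}{\tf},
\end{equation}
where $K_\varphi=S\max_s\osc\partial_s\log\mu_s$ does not depend on $\tf$.

Let $\Theta(\mu,\nu)$ be the infimum of the durations of steerings from $\mu$ to $\nu$. We need three elementary properties.
\begin{enumerate}[label={\bfseries S-\roman*},leftmargin=*]
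\item\label{metric} Steerings can be concatenated, and reversed by $\varphi_s\mapsto-\varphi_{S-s}$. Thus $\Theta$ is symmetric and obeys the triangle inequality.
\item\label{scaling} If $\varphi$ meets the definition with $\osc\partial_s\varphi_s\le K$ in place of $1$, then $K^{-1/2}\varphi_{s/\sqrt K}$ is a steering. Thus $\Theta(\mu,\nu)\le S\sqrt K$.
\item\label{action} Every steering has $A\le S$. To see this, integrate $\frac{\dd}{\dd s}\int\mu_s\varphi_s=\int\mu_s(\partial_s\varphi_s+|\nabla\varphi_s|^2)$ and use $\int_0^S\dd s\,\partial_s\varphi_s=0$. This gives $A=\int_0^S\dd s\int(1-\mu_s)\,\partial_s\varphi_s\le S$.
\end{enumerate}

\subsection{Exact arrival by travelling waves}

\begin{proposition}\label{pr:weak}
If states $\mu_n$ converge weakly to a state $\nu$, then $\Theta(\mu_n,\nu)\to0$.
\end{proposition}

No uniform bound on $\mu_n$ or its derivatives is assumed. The first step below uses Moser's interpolation \cite{Moser}. The second uses the drift induced by a travelling wave, a mechanism familiar from \cite{Faucheux,JaLy}.

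\begin{proof}
\emph{Step 1: uniform convergence.} We first show that $\Theta(\mu,\nu)\to0$ as $\eps=\|\mu-\nu\|_\infty\to0$, with $\nu$ fixed.

Put $f=\mu-\nu$ and $\mu_\sigma=\nu+\sigma f$ for $0\le\sigma\le1$, and fix $p>d$. By elliptic $L^p$ theory, $-\dv(\nu\nabla\,\cdot\,)$ is an isomorphism between the mean-zero subspaces of $W^{1,p}(\T)$ and $W^{-1,p}(\T)$. Replacing $\nu$ by $\mu_\sigma$ changes this operator by $O(\eps)$ in norm, so the inverses are uniformly bounded for small $\eps$. Let $\psi_\sigma$ be the mean-zero solution of
\[
-\dv(\mu_\sigma\nabla\psi_\sigma)=f,\qquad\text{so that}\qquad-\dv(\mu_\sigma\nabla\partial_\sigma\psi_\sigma)=\dv(f\nabla\psi_\sigma).
\]
It is smooth in $(\sigma,x)$. Both $\psi_\sigma$ and $\partial_\sigma\psi_\sigma$ are $O(\eps)$ in $W^{1,p}$, and hence uniformly.

Fix a smooth $h:[0,1]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. Then $\varphi_s=h'(s)\psi_{h(s)}$ carries $\nu$ to $\mu$, and $\partial_s\varphi=O(\eps)$. By \ref{scaling}, $\Theta(\mu,\nu)=O(\sqrt\eps)$.

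\emph{Step 2: motion along a coordinate direction.} Let $e$ be one of the $2d$ signed coordinate vectors. On a time interval $[s_0,s_1]$, let $b(s,x)=\zeta(s)^2B(s,x)$, where $B>0$ and $\zeta$ are smooth and $\zeta$ vanishes near both ends. Suppose that $b<c$ for a constant $c$, and that the states $\nu_s$ solve $\partial_s\nu_s+\dv(\nu_s\,b\,e)=0$. We claim that
\begin{equation}\label{wave}
\Theta(\nu_{s_0},\nu_{s_1})\le\sqrt2\,c\,(s_1-s_0).
\end{equation}

Define the smooth function $a=\zeta\sqrt{B(2c-b)}$. It satisfies $c^2-a^2=(c-b)^2>0$. For large $k\in2\pi\mathbb N$, set
\[
\varphi_s(x)=k^{-1}a(s,x)\sin y,\qquad y=k(e\cdot x-cs).
\]
Then $|\partial_s\varphi|\le c|a|+O(k^{-1})\le c^2$.

Let $G(s,x,y)$ be smooth and $2\pi$-periodic in $y$, and evaluate it at the above value of $y$. The operator $\partial_s+\dv(\,\cdot\,\nabla\varphi)$ sends it to
\begin{equation}\label{expansion}
-k\,\partial_y\big[(c-a\cos y)G\big]+\mathcal HG+k^{-1}\dv_x(G\sin y\,\nabla a),
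\end{equation}
where
\[
\mathcal HG=\partial_sG+\dv_x(G\,a\cos y\;e)+\partial_y(G\sin y\;e\cdot\nabla a).
\]
Choose
\[
G_0=\nu_s\,\frac{c-b}{c-a\cos y},\qquad G_1=\frac1{c-a\cos y}\int_0^y\dd y'\,\mathcal HG_0 .
\]
The $y$-average of $(c-a\cos y)^{-1}$ is $(c^2-a^2)^{-1/2}=(c-b)^{-1}$. So $G_0$ has average $\nu_s$, and $G_0\,a\cos y=cG_0-(c-b)\nu_s$ has average $\nu_sb$. It follows that $\mathcal HG_0$ has average zero, and $G_1$ is periodic.

For $G=G_0+k^{-1}G_1$, the terms of orders $k$ and $1$ in \eqref{expansion} vanish, leaving a uniform $O(k^{-1})$. For large $k$, $G$ is bounded below by a positive constant. Near $s_0$ and $s_1$ we have $a=b=0$, so that $G=\nu_s$ there.

Let $\mu^k_s$ be the exact solution of the continuity equation for $\nabla\varphi$, starting from $\nu_{s_0}$. Along the flow of $\nabla\varphi$, the derivative of $\log(G/\mu^k)$ equals \eqref{expansion} divided by $G$, and is therefore $O(k^{-1})$. Hence $\mu^k_{s_1}\to\nu_{s_1}$ uniformly. By \ref{scaling}, $\Theta(\nu_{s_0},\mu^k_{s_1})\le\sqrt2\,c\,(s_1-s_0)$. Step 1 and the triangle inequality give \eqref{wave}.

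\emph{Step 3: an arbitrary vector field.} Let the states $\nu_s$, $0\le s\le1$, solve the continuity equation for a smooth field $u_s$ with $|u|\le K$, where $K>0$. We claim that
\begin{equation}\label{field}
\Theta(\nu_0,\nu_1)\le10\,d\,K .
\end{equation}
Write $u=\sum_eB_e\,e$, summing over the signed coordinate vectors, with
\[
B_e=K+\tfrac12u\cdot e\in[K/2,\,3K/2].
\]
Divide $[0,1]$ into $2d$ equal intervals, one for each $e$. Choose a smooth $\zeta_e$ supported in the interior of its interval, with $\int\zeta_e^2=1$ and $\zeta_e^2\le4d$, and extend it periodically. Let $\nu^m$ solve the continuity equation, starting from $\nu_0$, for
\[
u^m_s=\sum_e\zeta_e(ms)^2B_e\,e,\qquad m\in\mathbb N.
\]
Step 2 applies with $c=7dK$ on each of the $2dm$ time windows. Thus $\Theta(\nu_0,\nu_1^m)\le7\sqrt2\,dK\le10\,dK$.

The fields $u^m$ are bounded in $C^2(\T)$ uniformly in $s$ and $m$, and converge weakly-$*$ to $u$. By Gronwall's inequality and the equation, the $\nu^m$ are bounded in $C^1([0,1]\times\T)$. Every uniform limit solves the continuity equation for $u$, so $\nu^m\to\nu$ uniformly. Step 1 now gives \eqref{field}.

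\emph{Step 4: weak convergence.} Let $J$ be a smooth probability density supported in the unit ball of $\R^d$. For a state $\mu$, put $\mu^{(r)}(x)=\int\mu(x-rz)J(z)\,\dd z$. The path $s\mapsto\mu^{(sr)}$ has the flux $r\int z\,\mu(x-srz)J(z)\,\dd z$. Its velocity is smooth and bounded by $r$. By \eqref{field}, $\Theta(\mu,\mu^{(r)})\le10\,dr$ for \emph{every} state $\mu$.

For fixed $r$, weak convergence of $\mu_n$ implies $\mu_n^{(r)}\to\nu^{(r)}$ uniformly. By Step 1 and \ref{metric}, $\limsup\Theta(\mu_n,\nu)\le20\,dr$. Let $r\to0$.
\end{proof}

\subsection{Conveyors}

Travelling waves give exactness, but with a poor constant. To reach the speed of the cone we use small moving ramps, each with a gentle return slope.

We call points $x_j\in\T$ and vectors $z_j\in\R^d$, $1\le j\le N$, \emph{$\sigma$-separated} if $0<\sigma\le\frac12$ and
\[
\dist(x_j+hz_j,\;x_k+hz_k)\ge\sigma\qquad\text{for all }j\ne k\text{ and }h\in[0,1].
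\]

\begin{lemma}\label{le:conveyor}
For each $\eps>0$ there is $L_\eps\ge1$ with the following property. Let $(x_j,z_j)$ be $\sigma$-separated, with $|z_j|\le Z$. Let $h:[0,S]\to[0,1]$ and $g:[0,S]\to\R$ be smooth, and let $0<r<\sigma/(2L_\eps)$. Then there is a smooth $\varphi$, vanishing whenever $g$ does, such that
\begin{enumerate}[label={\upshape(\alph*)}]
\item $\nabla\varphi_s=g(s)z_j$ on the ball of radius $r$ centred at $x_j+h(s)z_j$;
\item $\osc\partial_s\varphi_s\le(1+\eps)Z^2|g(s)h'(s)|+2L_\eps rZ|g'(s)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\chi\in C_c^\infty(\R)$ with $\chi(u)=u$ on $[-1,1]$ and $-\eps\le\chi'\le1$. Choose $\chi_\perp\in C_c^\infty(\R)$ with values in $[0,1]$, equal to $1$ on $[-1,1]$. For a unit vector $e$, let
\[
P_e(\xi)=\chi(e\cdot\xi)\,\chi_\perp\big(|\xi|^2-(e\cdot\xi)^2\big).
\]
Then $\nabla P_e=e$ on the unit ball, and $-\eps\le e\cdot\nabla P_e\le1$ everywhere. Let $L_\eps$ bound both $|P_e|$ and the radius of its support. With $e_j=z_j/|z_j|$, define
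\[
\varphi_s(x)=g(s)\,r\sum_{j:\,z_j\ne0}|z_j|\,P_{e_j}\Big(\frac{x-x_j-h(s)z_j}{r}\Big).
\]
The $N$ balls of radius $L_\eps r$ around the moving centres are disjoint and embedded in $\T$, which gives (a). Differentiating $h$ contributes $-gh'$ times a function with values in $[-\eps Z^2,Z^2]$. Differentiating $g$ contributes at most $L_\eps rZ|g'|$ in absolute value. This gives (b).
\end{proof}

The following discretisation provides routes without collisions. We prove it in Appendix~\ref{app:matching}.

\begin{lemma}\label{le:matching}
Let $W_\infty\le R<\infty$. There is a constant $K$ such that the following objects exist for every large integer $n$, with $N=n^d$:
\begin{enumerate}[label={\upshape(\alph*)}]
\item partitions $(Q_j)$ and $(Q_j')$ of $\T$ into $N$ boxes of diameter at most $K/n$, with $\ri(Q_j)=\rf(Q'_j)=1/N$;
\item an $(n^{-4}/K)$-separated family $(x_j,z_j)$, with $x_j$ in the interior of $Q_j$, with $x_j+z_j\in Q_j'$, and with
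\[
|z_j|\le R+\frac Kn,\qquad\frac1N\sum_j|z_j|^2\le\C(R)+\frac Kn .
\]
\end{enumerate}
\end{lemma}

\subsection{Gluing the pieces}

\begin{proposition}\label{pr:glue}
Let $W_\infty\le R<\infty$. For every small $\eps>0$ there is a steering from $\ri$ to $\rf$ with $S\le R+O(\eps)$ and $SA\le\C(R)+O(\eps)$. The implied constants depend only on $R$.
\end{proposition}

\begin{proof}
Let $W_1$ be the Wasserstein distance of order one, which metrises weak convergence on $\T$. By Proposition~\ref{pr:weak}, there is $\delta>0$ such that $W_1(\mu,\rho)<\delta$ implies $\Theta(\mu,\rho)<\eps$, for every state $\mu$ and for $\rho\in\{\ri,\rf\}$. Apply Lemma~\ref{le:matching} with $K/n<\min(\eps,\delta/2)$.

Put $Z=R+\eps$ and $S_0=(1+\eps)^2Z$. Choose a smooth $h$ on $[0,S_0]$, rising from $0$ to $1$ and constant near the ends, with
\[
0\le h'\le\frac1{(1+\eps)Z}.
\]
Apply Lemma~\ref{le:conveyor} with $g=h'$. The first term in its bound (b) is at most $1/(1+\eps)$. We can therefore fix $r<\delta/4$ so small that $\osc\partial_s\varphi_s\le1$. The flow of $\nabla\varphi$ translates the ball of radius $r$ around $x_j$ rigidly by $z_j$.

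With $\varphi$ now fixed, let $\mu$ be a state consisting of a smooth packet of mass $(1-\eta)/N$ in each of these balls, plus the constant density $\eta$. Let $\nu$ be its image under the flow. For small $\eta>0$ we have $W_1(\mu,\ri)<\delta$ and $W_1(\nu,\rf)<\delta$. Since $\int h'^2\le1/R$, the action is at most
\[
\frac{\C(R)+\eps}R+\eta\,S_0\max|\nabla\varphi|^2\le\frac{\C(R)+\eps}R+\eps .
\]
Finally, attach steerings from $\ri$ to $\mu$ and from $\nu$ to $\rf$, each of duration less than $\eps$. By \ref{action}, each has action less than $\eps$. The total duration is at most $S_0+2\eps$, and the total action is at most $(\C(R)+\eps)/R+3\eps$.
\end{proof}

The construction needs a little spare time, so it requires $R<\theta$. The next lemma, proved in Appendix~\ref{app:continuity}, shows that nothing is lost.

\begin{lemma}\label{le:continuity}
For $\theta\in(W_\infty,\infty]$, we have $\lim_{R\uparrow\theta}\C(R)=\C(\theta)$.
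\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:main}]
Let $V\to\infty$ and $\sqrt V\tf\to\theta>W_\infty$, and fix $\eta>0$. Lemma~\ref{le:continuity} and Proposition~\ref{pr:glue} give a steering from $\ri$ to $\rf$ with $S<\theta$ and $SA\le\C(\theta)+\eta$. The protocol \eqref{protocol} satisfies \ref{see}, and hence \ref{mw}. Since $V\tf\to\infty$, \eqref{transfer} gives
\[
\limsup\frac1V\max_t\osc\partial_tU_t\le\frac{S^2}{\theta^2}<1 .
\]
So the protocol obeys the speed limit for large $V$, and $\tf\D(U)\le\C(\theta)+\eta$. This proves (b). Since $\theta>W_\infty$ was arbitrary, it also proves (a).
\end{proof}

\section{Speed limits versus spatial resolution}

For a given accuracy, our construction uses a steering that does not depend on $V$. Its spatial scale becomes finer as the accuracy improves. This refinement cannot be avoided.

\begin{proposition}\label{pr:resolution}
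Let $V\to\infty$ and $\sqrt V\tf\to\theta\in(W_\infty,\infty)$. Consider protocols satisfying \eqref{limit} and \ref{mw}, for which the fields $\tf\nabla U_t$ have a modulus of continuity in $x$ independent of $t$ and $V$. Then
\[
\liminf\tf\,\D(U)>\C(\theta).
\]
In particular, this holds if $U_t=U_0+\sum_{k=1}^m\lambda_k(t)f_k$ for a fixed finite family of smooth functions $f_k$.
\end{proposition}

\begin{proof}
Put $\psi_t=\tf(U_t-U_0)$, and let $\varpi$ be a common modulus of continuity of the $\nabla\psi_t$. For $t\le\eta\tf$ and large $V$, the speed limit gives $\osc\psi_t\le2\theta^2\eta$. Comparing values along a segment of length $\sqrt\eta$ yields
\[
|\nabla\psi_t|\le2\theta^2\sqrt\eta+\varpi(\sqrt\eta)=:\kappa(\eta),
\]
and $\kappa(\eta)\to0$ as $\eta\to0$. Since $\nabla U_0$ is fixed and $\tf\to0$, \eqref{sde} gives $\|q_{\eta\tf}-q_0\|_{L^2}\le\eta\kappa(\eta)+o(1)$. Now use \eqref{liminf}, and \eqref{L2} with $t_1=\eta\tf$:
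\[
\sqrt{\C(\theta)}\le\eta\,\kappa(\eta)+\sqrt{(1-\eta)\liminf\tf\D}\,.
\]
As $\C(\theta)>0$, a sufficiently small $\eta$ gives the strict inequality.

For a finite family, the $\psi_t$ are bounded in oscillation and lie in a fixed finite-dimensional space. Their gradients are therefore uniformly Lipschitz.
\end{proof}

The reason for the gap is simple. A force that varies on a fixed length scale needs a finite fraction of the horizon to build up. A short ramp produces the same force with a small change in the potential, so it can be switched on almost at once.

\section{Underdamped dynamics}

In Theorem~\ref{th:main}, the two kinds of transition agree to leading order. Inertia separates them. Consider
\begin{equation}\label{kramers}
\dd q_t=v_t\,\dd t,\qquad m\,\dd v_t=-\big(v_t+\nabla U_t(q_t)\big)\dd t+\sqrt2\,\dd w_t
\end{equation}
on $\T\times\R^d$, starting from the Maxwell--Boltzmann equilibrium with $\pi_0=\ri$. Take a sequence of parameters $(m,V,\tf)$ such that
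\begin{equation}\label{regime}
V\tf\to\infty,\qquad\frac m{V\tf^3}\to\alpha\in(0,\infty),\qquad\frac1{V\tf^2}\to\beta\in[0,\infty).
\end{equation}
Let $a_\pm$ solve $\frac\alpha2a_\pm'+\beta a_\pm=\pm1$ with $a_+(0)=a_-(1)=0$. Explicitly,
\[
a_+(s)=\frac{1-e^{-2\beta s/\alpha}}\beta,\qquad a_-(s)=\frac{e^{2\beta(1-s)/\alpha}-1}\beta,
\]
with limits understood at $\beta=0$. These are the squared speeds of a particle that accelerates, or brakes, at full power. Define
\[
R_{\mathrm{free}}=\int_0^1\dd s\,\sqrt{a_+},\qquad R_{\mathrm{rest}}=\int_0^1\dd s\,\sqrt{\min(a_+,a_-)}\ <\ R_{\mathrm{free}} .
\]

\begin{theorem}\label{th:under}
Let $\ri$ and $\rf$ be states, and assume \eqref{regime}.
\begin{enumerate}[label={\upshape(\alph*)}]
\item There is a sequence of protocols satisfying \eqref{limit} and $\pi_0=\ri$, for which the law of $q_{\tf}$ converges weakly to $\rf$, if and only if $W_\infty\le R_{\mathrm{free}}$.
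\item There is such a sequence that also has $\pi_{\tf}=\rf$ and $\tf v_{\tf}\to0$ in probability if and only if $W_\infty\le R_{\mathrm{rest}}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:under}. For fixed mass and $V\to\infty$ we have $\beta=0$, and the threshold horizons are
\[
\tf^{\mathrm{free}}=\Big(\frac{9\,m\,W_\infty^2}{8\,V}\Big)^{1/3},\qquad
\tf^{\mathrm{rest}}=\Big(\frac{9\,m\,W_\infty^2}{4\,V}\Big)^{1/3}.
\]
Their ratio is $2^{1/3}$ for every pair of distinct end states.

Exact swift equilibration implies the conditions in (b), because $\tf^2/m\to0$. So $W_\infty\le R_{\mathrm{rest}}$ is necessary for it. We do not claim that this condition suffices for exact arrival at the Maxwell--Boltzmann distribution.

\section{Conclusions}

A bound on the rate of change of the potential becomes a bound on the speed of the particle. For overdamped transitions between smooth positive densities on the torus, this determines the minimum time and the minimum work to leading order at large $V$. The Schr\"odinger bridge gives the correct work when its transport plan fits inside the cone. When it does not, the capped cost \eqref{capped} takes its place, down to the threshold $W_\infty$.

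Our results concern infima, and we have not determined the work at the borderline $\theta=W_\infty$. Unbounded traps and speed limits imposed on the force lead to different problems. For underdamped dynamics, the minimum work under \eqref{limit} is not addressed here.

\appendix
\section*{Appendices}

\section{Routes without collisions}\label{app:matching}

We prove Lemma~\ref{le:matching}. Cut $[0,1)^d$ along the first coordinate into $n$ slabs of equal $\ri$-mass. Cut each slab in the same way along the second coordinate, and so on. Since $\ri$ is bounded above and below, all sides of the resulting boxes $Q_j$ are comparable to $1/n$. Construct $Q'_k$ from $\rf$ likewise. For large $n$, choose points $x_j$ and $y_k$ of the grid $n^{-2}\mathbb Z^d$ in the interiors of $Q_j$ and $Q_k'$.

Let $\Pi$ attain $\C(R)$. The matrix $N\,\Pi(Q_j\times Q'_k)$ is doubly stochastic. By Birkhoff's theorem it is an average of permutation matrices, each supported on its non-zero entries. One of them has cost at most the average. Hence, for a suitable $K$, there are vectors $z_j$ that satisfy the two inequalities of the lemma and for which the points $x_j+z_j$ enumerate the $y_k$.

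Among the finitely many families $(z_j)$ with this enumeration property and with $|z_j|\le R+K/n$, choose one that minimises $\sum|z_j|^2$. Relabel the $Q'_k$ accordingly.

Suppose that $x_j+hz_j=x_k+hz_k$ in $\T$ for some $j\ne k$ and $h\in[0,1]$. The starting points are distinct, and so are the end points. Thus $0<h<1$ and $z_j\neq z_k$. Put
\[
\tilde z_j=hz_j+(1-h)z_k,\qquad\tilde z_k=hz_k+(1-h)z_j .
\]
This exchanges the two end points and respects the length bound. It lowers the sum of squares by $2h(1-h)|z_j-z_k|^2>0$, a contradiction.

It remains to bound the separation. For $j\ne k$ and $l\in\mathbb Z^d$, the vectors $p=x_j-x_k+l$ and $u=z_j-z_k$ belong to $n^{-2}\mathbb Z^d$. The segment $p+[0,1]u$ avoids the origin. If its closest point to the origin is an end point, the distance is at least $n^{-2}$. Otherwise the squared distance is
\[
\frac{|p|^2|u|^2-(p\cdot u)^2}{|u|^2},
\]
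whose numerator is a positive integer multiple of $n^{-8}$. Since $|u|\le2(R+K/n)$, the separation is at least $n^{-4}/K$ after enlarging $K$.\qed

\section{Continuity of the capped cost}\label{app:continuity}

We prove Lemma~\ref{le:continuity}. We use the known fact that convergence in $L^1$ to a state $\rho$ implies convergence in $W_\infty$; see \cite{BJR} for quantitative bounds.

Here is a short proof of that fact. Divide $\T$ into cubes of side $1/n$, and suppose that $\|\mu-\rho\|_1$ is less than the smallest $\rho$-mass of a cube. For a non-empty closed set $A$, take the cubes that meet $A$, together with one more adjacent cube unless they already cover $\T$. Their union has $\rho$-mass at least $\mu(A)$. So $\mu(A)\le\rho(\{\dist(\cdot,A)\le2\sqrt d/n\})$ for all closed $A$. By Strassen's theorem \cite{Strassen}, this is equivalent to $W_\infty(\mu,\rho)\le2\sqrt d/n$.

The case $\theta=\infty$ of the lemma is immediate, since $\T$ is bounded. Let $\theta<\infty$, and let the law of $(X,Y)$ attain $\C(\theta)$. Let $Z$ be a measurably chosen shortest vector with $X+Z=Y$. Choose a function $Z'$ of $Z$ with finitely many values and $|Z'-Z|\le\theta/2$. For $0<\eps<1$, put $Y_\eps=Y-\eps Z'$. Then
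\[
\dist(X,Y_\eps)\le|Z-\eps Z'|\le(1-\eps/2)\,\theta .
\]
The density $\nu_\eps$ of $Y_\eps$ is a finite sum of small translates of fixed functions whose sum is $\rf$. Hence $\nu_\eps\to\rf$ in $L^1$ as $\eps\to0$.

Fix $0<\delta<1$. Let $\Pi_\eps$ be the law of $(X,Y_\eps)$ multiplied by $(1-\delta)\min(1,\rf(y)/\nu_\eps(y))$. Its marginals are at most $(1-\delta)\ri$ and $(1-\delta)\rf$, and its mass tends to $1-\delta$. The unmatched parts of $\ri$ and $\rf$ are thus at least $\delta\ri$ and $\delta\rf$, and their common mass tends to $\delta$. After normalisation they converge to $\ri$ and $\rf$ in $L^1$, and therefore in $W_\infty$.

Since $W_\infty<\theta$, for small $\eps$ the unmatched parts can be coupled with displacements at most $(W_\infty+\theta)/2$. Adding this coupling to $\Pi_\eps$ gives a competitor for $\C(R)$ with some $R<\theta$. Its cost is at most $\C(\theta)+\delta\theta^2+o(1)$ as $\eps\to0$. Let $\delta\to0$ and use the monotonicity of $\C$.\qed

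\section{Optimality of the exponent}\label{app:exponent}

We prove the last assertion of Theorem~\ref{th:cone}. Fix $\ell'>\ell$ and $\eps>0$. Let $h$ rise smoothly from $0$ to $1$ on $[0,1]$, constant near the ends, with $0\le h'\le1+\eps$. Apply Lemma~\ref{le:conveyor} with $N=1$, $z_1=\ell'e$ and
\[
g=kh',\qquad k=(1+\eps)^{-4}(\theta/\ell')^2 .
\]
For a small $r<(\ell'-\ell)/2$ we get $\osc\partial_s\varphi_s\le\theta^2$. Thus $U_t=U_0-\varphi_{t/\tf}/\tf$ satisfies \eqref{limit}.

As long as $\xi_s=q_{s\tf}-x_1-h(s)z_1$ stays in the ball of radius $r$, it obeys
\[
\dd\xi_s=-\big[(1-k)h'(s)z_1+O(\tf)\big]\dd s+\sqrt{2\tf}\,\dd B_s ,
\]
where $B$ is a Wiener process. The drift of $\xi$ is bounded everywhere, uniformly in $\tf\le1$.

Let $\mathrm Q$ be the measure, with the same initial law, under which $\xi$ has no drift. Consider the event that $\xi$ stays in the ball and that the stochastic integral in the Girsanov density is at most $K\tf^{-1/2}$ in absolute value. For a large constant $K$, its $\mathrm Q$-probability is bounded away from zero as $\tf\to0$. On this event, $e\cdot(q_{\tf}-q_0)\ge\ell'-2r>\ell$ and
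\[
\log\frac{\dd\mathrm P}{\dd\mathrm Q}\ge-\frac{(1+\eps)(1-k)^2\ell'^2}{4\tf}-O(\tf^{-1/2}).
\]
Letting $\tf\to0$, then $\eps\to0$ and $\ell'\to\ell$, gives a lower bound that matches \eqref{cone}.\qed

\section{The underdamped thresholds}\label{app:under}

We prove Theorem~\ref{th:under}. Put $\kappa=1/(V\tf)$, $\tilde\alpha=m/(V\tf^3)$ and $\tilde\beta=1/(V\tf^2)$. In the variables
\[
X_s=q_{s\tf},\qquad p_s=\tf\,v_{s\tf},\qquad\varphi_s=-\kappa\,(U_{s\tf}-U_0),
\]
the speed limit is $\osc\partial_s\varphi_s\le1$, and \eqref{kramers} becomes
\begin{equation}\label{scaled}
\dd X_s=p_s\,\dd s,\qquad\tilde\alpha\,\dd p_s=\big(\nabla\varphi_s-\kappa\nabla U_0-\tilde\beta p_s\big)\dd s+\sqrt{2\tilde\beta\kappa}\,\dd B_s .
\end{equation}
Initially, $\E|p_0|^2=d\kappa/\tilde\alpha\to0$.

\subsection{Necessity}

Adding a function of time to $\varphi$, we may assume $-1\le\partial_s\varphi\le0$ and $\varphi_0=0$. Then $\varphi\le0$. Put $y_s=|p_s|^2$. It\^o's formula gives
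\begin{equation}\label{energy}
H_s:=\frac{\tilde\alpha}2y_s+\tilde\beta\int_0^sy=\varphi_s(X_s)-\int_0^s\dd u\,(\partial_u\varphi_u)(X_u)+N_s,
\end{equation}
where
\[
N_s=\frac{\tilde\alpha}2y_0-\kappa\big(U_0(X_s)-U_0(X_0)\big)+\frac{d\tilde\beta\kappa}{\tilde\alpha}\,s+\sqrt{2\tilde\beta\kappa}\int_0^sp\cdot\dd B .
\]
Hence $H_s\le s+N_s$. Taking expectations gives $\tilde\beta\E\int_0^1y\le1+o(1)$. Doob's inequality then shows that $\sup_s|N_s|\to0$ in probability. In particular $\sup_sy_s$ is bounded in probability, so we may replace $\tilde\alpha,\tilde\beta$ by their limits. Below, $o(1)$ means convergence to zero in probability, uniformly in $s$.

\emph{Acceleration.} We have $\frac\alpha2y_s+\beta\int_0^sy\le s+o(1)$, while $\frac\alpha2a_+(s)+\beta\int_0^sa_+=s$. Therefore $Y(s)=\int_0^s(y-a_+)$ satisfies $\frac\alpha2Y'+\beta Y\le o(1)$, and so $\sup Y\le o(1)$.

For $\delta>0$, the function $k=(a_++\delta)^{-1/2}$ is positive and decreasing. Integration by parts gives $\int_0^{s_0}kY'\le k(0)\sup Y$ for every $s_0\in[0,1]$. Since $\sqrt y\le\frac12(ky+1/k)$ and $ka_+\le1/k$,
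\begin{equation}\label{forward}
\int_0^{s_0}\sqrt y\le\int_0^{s_0}\sqrt{a_++\delta}+o(1).
\end{equation}
Taking $s_0=1$ and then $\delta\to0$ gives $|X_1-X_0|\le R_{\mathrm{free}}+o(1)$.

\emph{Braking.} In case (b) we have $y_1=o(1)$ and $\osc\varphi_1=O(\kappa)$. Also $\varphi_s\le\varphi_1+1-s$ pointwise. By \eqref{energy}, $H_s-H_1\le1-s+o(1)$, that is,
\[
\frac\alpha2y_s-\beta\int_s^1y\le1-s+o(1).
\]
The function $a_-$ satisfies the corresponding equality without the error term. Gronwall's inequality gives $y\le a_-+o(1)$. Let $s_0$ be the point where the increasing function $a_+$ meets the decreasing function $a_-$. Using \eqref{forward} before $s_0$ and the braking bound after it, we get $|X_1-X_0|\le R_{\mathrm{rest}}+o(1)$.

In both cases, a weak limit of the laws of $(X_0,X_1)$ is a coupling of $\ri$ and $\rf$ that proves the required bound on $W_\infty$.

\subsection{Sufficiency}

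Let $(R,a)$ be $(R_{\mathrm{free}},a_+)$ in case (a), and $(R_{\mathrm{rest}},\min(a_+,a_-))$ in case (b). Assume $W_\infty\le R$, and fix a small $\eta>0$. We first control the noiseless equation
\begin{equation}\label{cold}
\alpha X''+\beta X'=\nabla\varphi_s(X),\qquad X'(0)=0 .
\end{equation}

\emph{The speed profile.} There is a smooth $u\ge0$ on $[0,1]$, vanishing near $0$, and also near $1$ in case (b), with
\begin{equation}\label{profile}
\max|\alpha uu'+\beta u^2|<1,\qquad R-\eta\le\int_0^1u\le R .
\end{equation}
To construct it, extend $a$ to $\R$ by its formula and mollify. For small $\delta>0$, this gives a smooth $\tilde a$ with $|\frac\alpha2\tilde a'+\beta\tilde a|\le1$ and $|\tilde a-a|<\delta^2/2$ on $[0,1]$. Let $\Gamma$ be smooth, with $0\le\Gamma'\le1$, $\Gamma(\xi)=0$ for $\xi\le\delta$, and $\Gamma(\xi)=\xi-2\delta$ for $\xi\ge3\delta$. Put $\xi=\sqrt{\max(\tilde a,0)}$ and $u=\Gamma(\xi)$. Then $u$ is smooth, vanishes where required, and equals $\sqrt a+O(\delta)$. Where $\xi>0$,
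\[
\alpha uu'+\beta u^2=\frac{\Gamma\Gamma'}\xi\Big(\frac\alpha2\tilde a'+\beta\tilde a\Big)+\beta\,\Gamma\,(\Gamma-\xi\Gamma'),
\]
which is at most $1+O(\delta)$ in absolute value. Multiplying $u$ by a suitable constant $1-O(\delta)$ gives \eqref{profile}.

\emph{Gathering.} Let $u$ vanish on $[0,s_1]$, with $s_1>0$. Apply Lemma~\ref{le:matching} with a large $n$. In the interior of each $Q_j$, choose a closed box $Q_j^-$ that contains $x_j$ and at least a fraction $1-1/n$ of the $\ri$-mass of $Q_j$. Let $0\le\psi_j\le1$ be smooth, equal to $1$ near $Q_j^-$, and supported in the interior of $Q_j$.

Fix a smooth $\chi$ rising from $0$ to $1$ on $[0,s_1]$, constant near the ends, and put $\lambda(s)=n^{-5\chi(s)}$. On $[0,s_1]$, set
\[
\varphi_s(x)=\frac{\alpha\lambda''+\beta\lambda'}{2\lambda}\sum_j|x-x_j|^2\psi_j(x).
\]
Then $\partial_s\varphi=O(n^{-2}\log^2n)$. The solution of \eqref{cold} starting at $x\in Q_j^-$ is $x_j+\lambda(s)(x-x_j)$. At time $s_1$ it is at rest, within $Kn^{-6}$ of $x_j$.

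\emph{Conveying.} On $[s_1,1]$, use the potential of Lemma~\ref{le:conveyor} with
\[
Z=R+\eta,\qquad h(s)=\frac1Z\int_0^su,\qquad g=\alpha h''+\beta h',\qquad r=n^{-5}.
\]
Here $Z^2gh'=\alpha uu'+\beta u^2$. Choose $\eps$ in that lemma, independently of $n$, so that $(1+\eps)\max|\alpha uu'+\beta u^2|<1$. For large $n$ we have $Kn^{-6}<r<n^{-4}/(2KL_\eps)$. So the lemma applies, and the gathered packets lie inside its balls.

The two pieces join smoothly, and $\max_s\osc\partial_s\varphi_s<1$ for large $n$. Packet $j$ is translated by $h(1)z_j$, where $h(1)=1-O(\eta)$. The final law is thus within $O(\eta+1/n)$ of $\rf$ in $W_1$. In case (b), $\varphi_1=0$, and all but $1/n$ of the mass ends at rest.

\emph{Restoring the noise.} With $\varphi$ fixed, take
\[
U_t=-(1-s)\log\ri-s\log\rf-V\tf\,\varphi_s,\qquad s=t/\tf .
\]
Since $V\tf\to\infty$, this protocol eventually satisfies \eqref{limit}. In case (b) it has $\pi_{\tf}=\rf$. In \eqref{scaled}, the logarithmic terms contribute a force $O(\kappa)$, and the noise and initial velocity tend to zero. By Gronwall's inequality, $(X,p)$ converges in probability, uniformly in $s$, to the solution of \eqref{cold}. A diagonal sequence with $\eta\to0$ and $n\to\infty$ completes the proof.\qed

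\end{document}
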